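\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\corr}{\mathrm{corr}}
\newcommand{\piv}{\mathrm{piv}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Inf}{\mathrm{Inf}}
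\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Build}{\textnormal{\textsc{BuildPivotalDT}}}
\newcommand{\Find}{\textnormal{\textsc{FindBox}}}

\title{Universal guarantees for categorical decision trees\\ via a pivotal splitting criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanc, Gupta, Lange, and Tan showed that over binary attributes, splitting so as to increase noise stability competes with the best size-$s$ decision tree on every target. We ask whether such a guarantee survives when the attributes are {\sl categorical}, so that the learner must also discover which subset of categories to test. Their criterion does not: with only three attributes it can need $2^{\Omega(s)}$ leaves.

We give a top-down algorithm that does. For every target and every product distribution, it builds a tree of size $s^{O((\log s)/\eps^5)}$ and error at most $\opt_s+\eps$, however many categories there are. With membership queries, its running time is polynomial in the numbers of attributes and categories, and quasipolynomial in $s$ for fixed $\eps$.

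A tree on two categorical attributes is a communication protocol. Our method yields a randomized polynomial-time algorithm that, given a matrix of deterministic communication complexity $D$, finds a deterministic protocol of cost $O(D^3)$. The log-rank conjecture predicts that $D$ can be efficiently estimated up to a polynomial; we prove this unconditionally.
\end{abstract}

\section{Introduction}

A decision tree learner makes two choices at each node: which attribute to examine, and what to ask about it. For a binary attribute there is only one question to ask. For a categorical attribute, such as a word or a product identifier, heuristics like CART~\cite{BFOS84} ask ``is $x_i\in A$?'' for a set $A$ of categories. With $q$ categories there are exponentially many such questions, and branching on the full value of even one attribute costs $q$ leaves.

\paragraph{Universal guarantees.}
Let $\opt_s$ be the least error of a size-$s$ tree for a target $f$. Blanc, Gupta, Lange, and Tan~\cite{BGLT20} proposed splitting on the attribute of largest noisy influence. Up to a degree truncation, this is the split that most increases the average noise stability of $f$ over the leaves. For every $f:\bits^n\to\bits$, under the uniform distribution, the criterion reaches error $O(\opt_s)+\eps$ at size $s^{\poly((\log s)/\eps)}$.\footnote{The original analysis used a semimetric form of the OSSS inequality that was later found to be false. See~\cite[Lemma~1 and Remark~1]{BLT22}, where the bound $s^{O((\log s)^2/\eps^3)}$ is proved without it. We do not use that inequality.}

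The size does not depend on the number of attributes. We ask whether it can also be made independent of the number of values that each attribute takes.

\begin{quote}
Is there an efficient top-down algorithm that, for every target over categorical attributes, reaches error close to $\opt_s$ with a tree of size quasipolynomial in $s$, regardless of the number of categories? \hfill$(\diamondsuit)$
\end{quote}

Categorical attributes are mentioned as a future direction in~\cite{BGLT20}. The demand that their cardinality not enter the size is what makes $(\diamondsuit)$ a different problem. Already for two attributes, it asks for an efficient way to design good communication protocols.

\paragraph{An impossibility result for noise stabilization.}
The gain in noise stability is defined for any split, so the obvious candidate is to choose the pair $(i,A)$ that maximizes it. This fails even if the maximization is done exactly.

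\begin{proposition}\label{prop:fail}
Let $m$ be a multiple of $4$, and let $f(x,y,j)=x_jy_j$, where the three attributes $x\in\bits^m$, $y\in\bits^m$, and $j\in[m]$ are independent and uniform. Then $\opt_{4m}=0$. For every noise rate $\delta\in(0,1)$, any tree of error at most $\frac14$ in which each split maximizes the gain in noise stability at its node has at least $2^{m/2-2}$ leaves.
\end{proposition}

\paragraph{Prior work: binary attributes, or an exponential loss.}
The later algorithms of~\cite{BLQT21,BLT22}, and the extension of influence-based splitting to product distributions in~\cite{MGBH26}, concern binary attributes. The standard way to shrink a large alphabet is the weak regularity lemma~\cite{FK99}. Bedaywi, Emmons, Haghtalab, and Russell~\cite{BEHR26} use regularity to design protocols in polynomial time for a more general class of communication games. Competing with $s$ leaves in this way requires regularity parameter about $\eps/s$, and hence $2^{\poly(s/\eps)}$ classes of categories. In terms of communication, $d$ bits become $2^{O(d)}/\eps^2$ bits.

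\subsection{Our contributions}

\begin{enumerate}
\item {\sl A pivotal splitting criterion.} We fit $f$ by a weighted sum of boxes $A_1\times\cdots\times A_n$ and take their sides as the candidate splits. A side is chosen with probability proportional to the weight of its box times the chance that it is {\sl pivotal}, meaning that all other sides of the box are satisfied.

\item {\sl A universal guarantee independent of cardinality.} The resulting algorithm answers $(\diamondsuit)$, with error $\opt_s+\eps$ and under every product distribution. We measure its progress by the information that its splits reveal about the leaf of the unknown optimal tree.

\item {\sl Approximating communication complexity.} For two attributes we obtain polynomial-time algorithms that find protocols of cost polynomial in the optimum. This holds under product distributions, and also for protocols that must be correct on every input.
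\end{enumerate}

\subsection{Formal statements of our algorithm and main results}

\paragraph{Feature space and distributional assumptions.}
The domain is $\Omega=\Omega_1\times\cdots\times\Omega_n$, where $|\Omega_i|\le q$. The distribution $\mu$ is uniform unless stated otherwise. Each internal node of a tree tests whether $x_i\in A$, for some $i$ and some $A\subseteq\Omega_i$. Leaves are labeled $\pm1$, and the size of a tree is its number of leaves.

\paragraph{Notation and terminology.}
A {\sl box} is a product of subsets of the $\Omega_i$, which are its {\sl sides}. We identify each node of a tree with the box of inputs that reach it. For a nonempty box $v$, the symbols $\mu_v$, $\E_v$, and $\Cov_v$ refer to the uniform distribution on $v$. Entropies are in nats, and $H(p)$ is the entropy of a $p$-biased bit. Arithmetic on real numbers has unit cost.

\begin{definition}[Pivotality and cost]
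Let $R=A_1\times\cdots\times A_n$ and $v=V_1\times\cdots\times V_n\neq\emptyset$ be boxes, and put $p_i=|A_i\cap V_i|/|V_i|$. Define
\[
\piv_{v,i}(R)=\prod_{j\ne i}p_j,\qquad b_v(R)=\sum_{i=1}^n\piv_{v,i}(R)\,H(p_i).
\]
If $R$ misses $v$ then $b_v(R)=0$. Otherwise the {\sl cost} of $R$ at $v$ is
\[
c_v(R)=\frac{b_v(R)}{\mu_v(R)}=\sum_{i=1}^n\frac{H(p_i)}{p_i}.
\]
\end{definition}

Given $s\ge3$ and $\eps\in(0,\frac12)$, we set
\[
k=\ln s,\qquad \tau=\eps^3/k,\qquad S=\exp(k^2/\eps^5),\qquad \theta_v(R)=\eps\big(1+c_v(R)/k\big).
\]
The algorithm, shown in Figure~\ref{fig:alg}, uses a subroutine $\Find(G,v)$ that we implement in Section~\ref{sec:find}. A {\sl valid} answer of the subroutine is either
\begin{itemize}
\item a sign $\sigma$ and a nonempty box $R\subseteq v$ with $\sigma\,\E_R[G]\ge\theta_v(R)$, or
\item ``none'', provided that $|\E_R[G]|\le\theta_v(R)+\eps$ for every nonempty box $R\subseteq v$.
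\end{itemize}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
$\Build_f(s,\eps)$:

\smallskip
Start from the root $\Omega$, with an empty list $\mathcal L$ of weighted boxes. Process each node $v$ with $\mu(v)\ge1/S$ as follows.
\begin{enumerate}
\item {\sl Fit:} Let $g=\sum_{(w,R)\in\mathcal L}w\,1_R$, and let $G$ be $f-g$ clipped to $[-1/\eps,1/\eps]$. If $\Find(G,v)$ returns $(\sigma,R)$, append $(\sigma\theta_v(R),R)$ to $\mathcal L$ and repeat this step.
\item {\sl Score:} For each $(w,R)\in\mathcal L$ and each side $A_i$ of $R$ with $0<p_i<1$, create a candidate test ``$x_i\in A_i$'' with score $|w|\cdot\piv_{v,i}(R)$. Let $\Lambda_v$ be the total score.
\item {\sl Split:} With probability $\tau/(\tau+\Lambda_v)$, stop and make $v$ a leaf. Otherwise split $v$ by a candidate drawn in proportion to its score, and give each child a copy of $\mathcal L$.
\end{enumerate}
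Label each stopped leaf with the sign of the average of $f$ on $\lceil\eps^{-2}\rceil$ random points in it. Delete all subtrees that contain no stopped leaf, bypass nodes left with one child, and output the result (a constant, if nothing remains).
\end{minipage}}
\caption{Top-down induction with the pivotal splitting criterion.}
\label{fig:alg}
\end{figure}

Adding a preprocessing step and repeating gives our main result.

\begin{theorem}[Main result]\label{thm:main}
There is a randomized algorithm that is given $s\ge3$, $\eps\in(0,\frac12)$, the marginals of a product distribution on $\Omega$, and queries to $f:\Omega\to\bits$, and with probability at least $\frac23$ returns a tree of size
\[
s^{O((\log s)/\eps^5)}
\]
and error at most $\opt_s+\eps$. Its running time is $\poly(n,q)\cdot s^{O((\log s)^3/\eps^{12})}$, and $\poly(q)\cdot s^{O((\log s)/\eps^8)}$ when $n=2$. Under the uniform distribution, random examples can replace the queries, at the price of a factor $(nq)^{O((\log s)\log(1/\eps)/\eps)}$ in time.
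\end{theorem}

Let $D(f)$ be the deterministic communication complexity of a matrix $f$. It is the least depth of a tree that computes $f$ from two attributes, the row and the column.

\begin{theorem}[Finding protocols in polynomial time]\label{thm:cc}
Given a matrix $f\in\bits^{q\times q}$, randomized algorithms find each of the following with probability at least $\frac23$.
\begin{enumerate}
\item[(a)] In time $\poly(q)$, a deterministic protocol that computes $f$ on every input, with cost
\[
O\big(D(f)^2\log(2\,\rank f)\big)\le O\big(D(f)^3\big).
\]
\item[(b)] In time $\poly(q,1/\eps)$, given also $d\ge1$ and a product distribution, a protocol of cost $O(d^2/\eps^8)$ whose error exceeds that of the best $d$-bit protocol by at most $\eps$.
\end{enumerate}
\end{theorem}

Taking the cheaper of the protocol in (a) and the trivial one approximates $D(f)$ within a factor $O((\log q)^{2/3})$.

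\begin{remark}[Scope]
The content of Theorem~\ref{thm:main} lies in large alphabets. For binary attributes under the uniform distribution,~\cite{BLQT21} already finds a tree of size $s$ with queries. Unlike the criterion of~\cite{BGLT20}, ours is randomized and passes information from a node to its children. We have not optimized the powers of $\eps$.
\end{remark}

\subsection{Other related work}

Kushilevitz and Weinreb~\cite{KW09} gave cryptographic evidence that $D(f)$ is hard to compute, and the problem is now known to be NP-hard~\cite{HIL25,GHM25}. The rank $r$ of $f$ gives the efficiently computable bounds $\log_2r\le D(f)\le O(\sqrt r)$~\cite{ST25}, and the log-rank conjecture asserts that the lower bound is tight up to a polynomial. Parnas~\cite{Par26} surveys approximation algorithms for related parameters. Mackenzie~\cite{Mac26} gives protocol-finding procedures whose running time is doubly exponential in the target depth. We know of no earlier polynomial-time algorithm with a guarantee polynomial in $D(f)$. Theorem~\ref{thm:cc} does not bear on the truth of the log-rank conjecture itself.

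Building protocols from large rectangles goes back to Nisan and Wigderson~\cite{NW95}. The analysis closest to ours is that of Harsha, Jain, and Radhakrishnan~\cite{HJR16}. They split on the sides of biased rectangles to show that, under product distributions, error $0.49$ is achievable at cost nearly quadratic in the logarithm of the partition bound. Their construction is guided by a linear program of exponential size.

Several of our ingredients are borrowed. The Fit step is gradient boosting with the Huber loss~\cite{Fri01}, analyzed by the energy argument of~\cite{FK99}. The inequality behind Theorem~\ref{thm:side} is essentially Jayram's multiparty cut-and-paste inequality~\cite{Jay09}; see also~\cite{BGMNW16}. The subroutine $\Find$ uses exhaustive sampling, as in~\cite{AKK99,AIM14}. The proof of Theorem~\ref{thm:cc}(a) ends with arguments of Gavinsky and Lovett~\cite{GL14} and of~\cite{NW95}. We prove each of these in the form that we need.

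\section{Preliminaries}

We use the elementary bounds
\begin{equation}\label{eq:H}
1-p\le\ln(1/p)\le H(p)/p\le\ln(1/p)+1,\qquad H(p)\ge2p(1-p).
\end{equation}
In particular $\mu_v(R)\ge e^{-c_v(R)}$. A {\sl random child} of a node is one drawn in proportion to its measure.

\begin{fact}\label{fact:child}
Let $\bu$ be a random child of $v$ under any split. For every box $R$, we have $\E[\mu_{\bu}(R)]=\mu_v(R)$ and $\E[b_{\bu}(R)]\le b_v(R)$.
\end{fact}

\begin{proof}
A split on attribute $j$ changes only $p_j$, and preserves its mean. The quantity $\mu_v(R)$ is linear in $p_j$, and $b_v(R)$ is concave in $p_j$.
\end{proof}

Let $T^\star$ be a tree with at most $s$ leaves. For a box $v$, let $\bx\sim\mu_v$, let $\bz$ be the leaf of $T^\star$ that contains $\bx$, and put $h(v)=H(\bz)\le\ln s$. By the chain rule,
\begin{equation}\label{eq:chain}
h(v)=\sum_{\text{internal nodes $u$ of $T^\star$}}\mu_v(u)\,H(\pi_u),
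\end{equation}
where $\pi_u$ is the probability that $\bx$ passes the test at $u$, given that it reaches $u$.

\begin{fact}[Leaves are cheap on average]\label{fact:leaves}
For every nonempty box $v$, we have $\sum_zb_v(z)\le2\ln s$, where $z$ ranges over the leaves of $T^\star$.
\end{fact}

\begin{proof}
For a probability vector $(a_z)$ we have $\prod_{z\ne z'}(1-a_z)\ge a_{z'}$, and so
\[
\sum_z(1-a_z)\ln\frac1{1-a_z}=\sum_{z'}a_{z'}\sum_{z\ne z'}\ln\frac1{1-a_z}\le\sum_{z'}a_{z'}\ln\frac1{a_{z'}}.
\]
Thus $\sum_zH(a_z)$ is at most twice the entropy of $(a_z)$. Since $b_v(z)=\sum_iH(1_z(\bx)\mid\bx_{-i})$, this gives $\sum_zb_v(z)\le2\sum_iH(\bz\mid\bx_{-i})$. By the chain rule, $H(\bz\mid\bx_{-i})$ is the part of (\ref{eq:chain}) contributed by the nodes that test attribute $i$. These parts sum to $h(v)$.
\end{proof}

For $F:\Omega\to\mathbb R$, let $F_\delta(x)$ be the expected value of $F$ after each attribute of $x$ is resampled independently with probability $\delta$. This operator is self-adjoint for $\langle F,F'\rangle=\E[FF']$. If $F$ is a tree, then $F_\delta$ is an average of restrictions of that tree.

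\begin{fact}\label{fact:noise}
For every $f:\Omega\to[-1,1]$, we have $\langle f_\delta,T^\star\rangle\ge\langle f,T^\star\rangle-2\delta\ln s$.
\end{fact}

\begin{proof}
Resample attribute $i$ of a uniform input. The two inputs can part only at a node $u$ that tests $i$, and they do so with probability at most $\mu(u)\cdot2\pi_u(1-\pi_u)$. By (\ref{eq:H}) and (\ref{eq:chain}), these probabilities sum over all $i$ and $u$ to at most $\ln s$. Applying the noise one attribute at a time, we see that it changes $T^\star$ with probability at most $\delta\ln s$.
\end{proof}

\section{Our algorithm as an information gathering procedure}

Here $f$ is any function from $\Omega$ to $[-1,1]$. We analyze the {\sl ideal run} of $\Build$, in which nodes of every measure are processed and any invalid answer of $\Find$ is replaced by a valid one. Every split shrinks a side, so the depth is less than $nq$. Let $\bell$ be the leaf reached by an independent uniform input. Expectations involving $\bell$ also average over the coins of the algorithm.

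Let $\psi$ be the Huber loss: $\psi(0)=0$, and $\psi'(t)$ is $t$ clipped to $[-1/\eps,1/\eps]$. Then $G=\psi'(f-g)$, and
\begin{equation}\label{eq:huber}
\psi(t-w)\le\psi(t)-w\psi'(t)+w^2/2,\qquad |t-\psi'(t)|\le\eps\,\psi(t).
\end{equation}
For a node $v$ and its list $\mathcal L$, define
\[
\Psi_v=\E_v[\psi(f-g)],\qquad M_v=\sum_{(w,R)\in\mathcal L}|w|\,\mu_v(R),\qquad B_v=\sum_{(w,R)\in\mathcal L}|w|\,b_v(R).
\]
At a leaf, these are evaluated after the Fit step.

\begin{lemma}[The lists stay small]\label{lem:budget}
The ideal run terminates, and
\[
\E[\Psi_{\bell}]\le\tfrac12,\qquad\E[M_{\bell}]\le1/\eps,\qquad\E[B_{\bell}]\le k/\eps.
\]
At every node of measure at least $1/S$, the list has length $\poly(S)$.
\end{lemma}

\begin{proof}
Let $\Phi_v=2\Psi_v+\eps M_v+(\eps/k)B_v$. Suppose that Fit appends $(\sigma\theta,R)$, where $\theta=\theta_v(R)$. By (\ref{eq:huber}) and validity, $\Psi_v$ drops by at least $\theta^2\mu_v(R)/2$. The other two terms of $\Phi_v$ together rise by
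\[
\theta\,\mu_v(R)\cdot\eps\big(1+c_v(R)/k\big)=\theta^2\mu_v(R).
\]
So Fit never increases $\Phi_v$.

Validity also gives $\theta\le1/\eps$, hence $c_v(R)\le k/\eps^2$. Each new box therefore lowers $\mu(v)\Psi_v$ by at least $\mu(v)\eps^2e^{-k/\eps^2}/2$. The quantity $\mu(v)\Psi_v$ starts at $\E[f^2]/2\le\frac12$ and never increases along a path. This proves termination and the bound on the length.

Moving to a random child preserves $\Psi$ and $M$ in expectation and does not increase $B$ in expectation, by Fact~\ref{fact:child}. Initially $\Phi\le1$, so $\E[\Phi_{\bell}]\le1$. All three terms of $\Phi$ are nonnegative.
\end{proof}

We now bring in $T^\star$, which the algorithm never sees.

\begin{definition}[Information gained about $T^\star$]
Let $\Gain_v(i,A)$ be the mutual information between $\bz$ and the indicator of $\bx_i\in A$, for $\bx\sim\mu_v$. Equivalently, it is $h(v)-\E[h(\bu)]$ for a random child $\bu$ under that split. For a box $R$ with sides $A_i$, put
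\[
J_v(R)=\sum_{i=1}^n\piv_{v,i}(R)\,\Gain_v(i,A_i),\qquad\text{and let}\qquad J_v=\sum_{(w,R)\in\mathcal L}|w|\,J_v(R).
\]
\end{definition}

\begin{lemma}[Effect of the stopping rule]\label{lem:stop}
$\E[J_{\bell}]\le\eps^3$ and $\E[\ln(1/\mu(\bell))]\le k^2/\eps^4$.
\end{lemma}

\begin{proof}
Follow the path of the random input, and condition on its history up to the end of Fit at a node $v$. The input is then uniform on $v$. Sides with $p_i\in\{0,1\}$ contribute nothing to $J_v$ or $B_v$. Hence, in expectation, the Split step
\[
\text{lowers $h$ by }\ \frac{J_v}{\tau+\Lambda_v}\qquad\text{and raises $\ln(1/\mu)$ by }\ \frac{B_v}{\tau+\Lambda_v}.
\]
The path stops at $v$ with probability $\tau/(\tau+\Lambda_v)$. The two displayed quantities are therefore $1/\tau$ times the conditional expectations of $J_v1_{\{\bell=v\}}$ and $B_v1_{\{\bell=v\}}$. Summing along the path gives
\[
\E[J_{\bell}]=\tau\,\E[h(\Omega)-h(\bell)]\le\tau k,\qquad
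\E[\ln(1/\mu(\bell))]=\frac{\E[B_{\bell}]}{\tau}\le\frac{k}{\eps\tau}.
\]
Now substitute $\tau=\eps^3/k$.
\end{proof}

\section{Every correlated box has an informative side}

By Lemma~\ref{lem:stop}, the candidate splits at a typical leaf say little about $T^\star$. The next inequality deduces that the boxes themselves are nearly uncorrelated with $T^\star$. It plays the part that the OSSS inequality plays in~\cite{BGLT20}.

\begin{theorem}\label{thm:side}
For every tree $T^\star$, every nonempty box $v$, and every box $R$,
\[
|\Cov_v(1_R,T^\star)|\le6\sqrt{\mu_v(R)\,J_v(R)}.
\]
\end{theorem}

\begin{proof}
We may assume that $R$ meets $v$. Let $P$ be the law of $\bz$. Let $P_i$ and $P_R$ be its laws given $\bx_i\in A_i$ and given $\bx\in R$, and put $\Delta=\sum_i\KL(P_i\|P)$. Since $\Gain_v(i,A_i)\ge p_i\KL(P_i\|P)$, we have $J_v(R)\ge\mu_v(R)\Delta$. Also $|\Cov_v(1_R,T^\star)|\le2\mu_v(R)\TV(P_R,P)$. It suffices to prove
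\begin{equation}\label{eq:tv}
\TV(P_R,P)\le3\sqrt\Delta.
\end{equation}

Expectations below are under $P$. Let $\alpha_i(z)=P_i(z)/P(z)$. Each leaf is a box and $\mu_v$ is a product measure. Hence, for every $I\subseteq[n]$, the product $\prod_{i\in I}\alpha_i$ is the density of the law of $\bz$ given that $\bx_i\in A_i$ for all $i\in I$. It follows that
\[
L=\prod_i\alpha_i\qquad\text{and}\qquad\widetilde L=\prod_i\frac{1+\alpha_i}2
\]
are both probability densities with respect to $P$, and that $L$ is the density of $P_R$.

Put $e_i=(\alpha_i-1)^2/(\alpha_i+1)$. For $a\ge0$,
\[
a\ln a-a+1\ge(\sqrt a-1)^2\ge\frac{(a-1)^2}{2(a+1)},
\]
so $\sum_i\E[e_i]\le2\Delta$. The variables $y_i=(\alpha_i-1)/2$ have mean zero and satisfy $y_i-\ln(1+y_i)\le y_i^2/(1+y_i)=e_i/2$. Therefore $\E[-\ln\widetilde L]\le\Delta$, and Pinsker's inequality gives
\[
\E[(1-\widetilde L)_+]\le\sqrt{\Delta/2}.
\]
Finally,
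\[
L=\widetilde L^2\prod_i\Big(1-\frac{e_i}{1+\alpha_i}\Big),
\]
and each factor in the product lies in $[0,1]$. Thus $(1-L)_+\le2(1-\widetilde L)_++\sum_ie_i$. Taking expectations, $\TV(P_R,P)\le\sqrt{2\Delta}+2\Delta$. This implies (\ref{eq:tv}) if $\Delta\le\frac19$, and (\ref{eq:tv}) is trivial otherwise.
\end{proof}

\section{Finding boxes}\label{sec:find}

A cheap box has large measure, so a small random sample occasionally falls entirely inside it. From such a sample we can build a box that is almost as good, one side at a time.

\begin{lemma}\label{lem:find}
Let $\eta,\gamma\in(0,1]$ and $\zeta\in(0,\frac12)$, and put $K=2/\eta$ and $m=\min\{n,K\}$. Given queries to $F:v\to[-1,1]$, one can find, with probability at least $1-\zeta$, a nonempty box $R\subseteq v$ that maximizes
\[
\val(R)=\E_R[F]-\eta\,c_v(R)
\]
to within $\gamma$, in time $\poly(n,q,\log(1/\zeta))\cdot\exp\big(O(Km^2(K+\ln(n/\gamma))/\gamma^2)\big)$.
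\end{lemma}

\begin{proof}
Let $\xi=\gamma/(64m)$. Choose $t=O(\xi^{-2}(K+\ln(n/\gamma)))$ so that $\beta=4ne^{-t\xi^2/2}$ satisfies $2n\beta e^{3K}\le\gamma/8$.

A {\sl trial} draws $\by^1,\dots,\by^t$ uniformly from $v$ and sets
\[
\widehat F_i(x_{\le i})=\frac1t\sum_{j=1}^tF(x_{\le i},\by^j_{>i}).
\]
For $i=1,\dots,n$ in turn, it chooses a nonempty $A_i\subseteq V_i$ that maximizes
\begin{equation}\label{eq:step}
\E_{A_1\times\cdots\times A_i}[\widehat F_i]-\eta\,H(p_i)/p_i
\end{equation}
to within $\gamma/(8n)$. To do this, it estimates by sampling the mean of $\widehat F_i$ on $A_1\times\cdots\times A_{i-1}\times\{a\}$ for each $a\in V_i$, to accuracy $\gamma/(16n)$. It then sorts the estimates in decreasing order and tries every prefix. We take enough samples for all estimates to be accurate with probability at least $\frac12$, whatever the $\by^j$ are.

Let $R^*=\prod_iA_i^*$ be optimal, and let $p_i^*=|A_i^*|/|V_i|$. Since $\val(R^*)\ge\val(v)\ge-1$, we have $c_v(R^*)\le K$. So all the $\by^j$ lie in $R^*$ with probability at least $e^{-Kt}$. Condition on this, and let $F_i(x_{\le i})$ be the mean of $F(x_{\le i},\cdot)$ over $\prod_{j>i}A_j^*$. By the Hoeffding and Markov inequalities, with probability at least $\frac12$ the following holds for all $i$:
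\begin{equation}\label{eq:good}
|\widehat F_i-F_i|\le\xi\quad\text{outside a $\beta$ fraction of }V_1\times\cdots\times V_i.
\end{equation}
Assume (\ref{eq:good}) and that the estimates are accurate. Define the hybrids $R_i=\prod_{j\le i}A_j\times\prod_{j>i}A_j^*$. We show by induction on $i$ that
\[
c_v(R_i)\le3K\qquad\text{and}\qquad\val(R_i)\ge\val(R^*)-\gamma/2.
\]

The case $i=0$ is clear. For $i\ge1$, the bound on $\val(R_{i-1})$ gives $\eta\,c_v(R_{i-1})\le3$. Comparing $A_i$ with $V_i$ in (\ref{eq:step}) gives $\eta H(p_i)/p_i\le3$. Hence $c_v(R_i)\le3K$.

For $j\le i$, consider the uniform densities on $A_1\times\cdots\times A_{j-1}\times A_j$ and on $A_1\times\cdots\times A_{j-1}\times A_j^*$, relative to $V_1\times\cdots\times V_j$. Both are at most $e^{3K}$, and their $L_1$ distance is at most $2(1-p_j)+2(1-p_j^*)$. Comparing $A_j$ with $A_j^*$ in (\ref{eq:step}) and using (\ref{eq:good}), we get
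\[
\val(R_{j-1})-\val(R_j)\le\frac\gamma{8n}+2\xi\big((1-p_j)+(1-p_j^*)\big)+2\beta e^{3K}.
\]
This step needs no independence between the sides and the sample. By (\ref{eq:H}), $\sum_{j\le i}(1-p_j)\le3m$ and $\sum_j(1-p_j^*)\le m$. The total loss is thus at most $\gamma/8+8m\xi+\gamma/8<\gamma/2$, which completes the induction.

A trial therefore comes within $\gamma/2$ of the optimum with probability at least $e^{-Kt}/4$. Run $O(e^{Kt}\log(1/\zeta))$ trials, estimate each value to within $\gamma/4$, and return the best box.
\end{proof}

To implement $\Find(G,v)$, apply Lemma~\ref{lem:find} to $F=\sigma\eps G$ for both signs $\sigma$, with $\eta=\eps^2/k$ and $\gamma=\eps^2/2$. This maximizes $\sigma\,\E_R[G]-\theta_v(R)$ to within $\eps/2$. Estimate that quantity to within $\eps/4$ for each of the two boxes. Return one whose estimate is at least $\eps/4$, and answer ``none'' if neither qualifies. If all the estimates and maximizations succeed, the answer is valid.

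\section{Proof of Theorem~\ref{thm:main}}

We derive Theorem~\ref{thm:main} from a guarantee for bounded targets. For $f:\Omega\to[-1,1]$, let $\corr_s(f)$ be the maximum of $\langle f,T\rangle$ over trees of size at most $s$. For $\bits$-valued $f$ this is $1-2\,\opt_s$.

\begin{theorem}\label{thm:core}
For every $f:\Omega\to[-1,1]$, $\Build_f(s,\eps)$ returns a tree $T$ of size at most $S$ with
\[
\E\langle f,T\rangle\ge\corr_s(f)-21\eps.
\]
With $K=2k/\eps^2$ and $m=\min\{n,K\}$, it runs in time $\poly(n,q)\cdot\exp\big(O(Km^2(K+\ln n)/\eps^4)\big)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main} assuming Theorem~\ref{thm:core}}

It is enough to achieve expected correlation $\corr_s(f)-O(\eps)$. Correlations lie in $[-1,1]$, so a run falls short of its expectation by at most $\eps$ with probability $\Omega(\eps)$. We make $O(1/\eps)$ runs, keep the best on a fresh sample, and rescale $\eps$.

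\paragraph{Product distributions.}
Round each marginal to multiples of $1/Q$, where $Q=\lceil nq/\eps\rceil$. This moves the distribution by at most $\eps$ in total variation. The rounded distribution is the image of the uniform distribution on $[Q]^n$ under a coordinatewise map $\pi$, and every tree for $f$ pulls back to a tree for $f\circ\pi$. Conversely, take a tree on $[Q]^n$, and substitute for each category of each attribute an independent random preimage (an arbitrary value if it has none). The result is a tree on $\Omega$ of the same size and the same expected correlation. So we may assume that $\mu$ is uniform. The case $n=2$ now follows from Theorem~\ref{thm:core}.

\paragraph{Reducing the number of attributes.}
For large $n$ we first screen by noisy influence. Let $\delta=\eps/k$. Write $E_U$ for averaging over the attributes in $U$, and let $\Inf_i(F)=\|F-E_{\{i\}}F\|_2^2$. The Efron--Stein decomposition~\cite[Chapter~8]{OD14} gives
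\[
\|F-E_UF\|_2^2\le\sum_{i\in U}\Inf_i(F),\qquad\sum_i\Inf_i(f_\delta)\le\max_{j\ge0}j(1-\delta)^{2j}\le1/\delta.
\]
Each $\Inf_i(f_\delta)$ has a bounded unbiased estimator that makes four queries. In time $\poly(n,s,1/\eps)$, and with probability $1-\eps$, we can thus find a set $I$ that contains all $i$ with $\Inf_i(f_\delta)\ge\eps^2/s$ and none with $\Inf_i(f_\delta)<\eps^2/(2s)$. Then $|I|\le2sk/\eps^3$.

Let $T^\star$ be optimal and let $U=[n]\setminus I$. The tree $T^\star$ tests fewer than $s$ attributes of $U$, and averaging over those moves $f_\delta$ by at most $\eps$ in $L_2$. Averaging over the others does not affect the correlation with $T^\star$. By Fact~\ref{fact:noise},
\[
\langle E_Uf,(E_UT^\star)_\delta\rangle=\langle E_Uf_\delta,T^\star\rangle\ge\corr_s(f)-3\eps.
\]
As $(E_UT^\star)_\delta$ is an average of trees on $I$ of size at most $s$, we get $\corr_s(E_Uf)\ge\corr_s(f)-3\eps$.

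Let $f'$ be the average of $\lceil\eps^{-2}\rceil$ restrictions of $f$, each of which fixes $U$ at random. Then $\E\|f'-E_Uf\|_1\le\eps$. Apply Theorem~\ref{thm:core} to $f'$ as a function on $I$. Its output satisfies $\langle f,T\rangle=\langle E_Uf,T\rangle$, so it has expected correlation at least $\corr_s(f)-O(\eps)$ with $f$. Since $\ln|I|=O(K)$, the exponent in the running time is $O(K^4/\eps^4)=O(k^4/\eps^{12})$.

\paragraph{Random examples.}
Expand $f_\delta$ in a product orthonormal basis. The terms of degree above $d=\lceil\ln(1/\eps)/\delta\rceil$ have total $L_2$ norm at most $\eps$. There are $(nq)^{O(d)}$ other terms, and each coefficient has a one-example estimator of variance at most $1$. Estimating them and clipping gives an explicit $\tilde f:\Omega\to[-1,1]$ with $\E\|\tilde f-f_\delta\|_1\le2\eps$.

Run the query algorithm on $\tilde f$. By Fact~\ref{fact:noise}, its output satisfies $\E\langle f_\delta,T\rangle\ge\corr_s(f)-O(\eps)$. Now fix each attribute of $T$ to a random value with probability $\delta$. The restricted tree has expected correlation $\langle f,T_\delta\rangle=\langle f_\delta,T\rangle$ with $f$. \qed

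\subsection{Proof of Theorem~\ref{thm:core}}

Let $T^\star$ attain $\corr_s(f)$, and consider a leaf $\ell$ of the ideal run. Write
\[
f=g+G+(f-g-G)
\]
on $\ell$. We bound the covariance of each term with $T^\star$.

\paragraph{The fitted part.}
Theorem~\ref{thm:side} and Cauchy--Schwarz give
\[
\Cov_\ell(g,T^\star)\le6\sum_{(w,R)\in\mathcal L}|w|\sqrt{\mu_\ell(R)J_\ell(R)}\le6\sqrt{M_\ell J_\ell}.
\]
By Lemmas~\ref{lem:budget} and~\ref{lem:stop}, the expectation is at most $6\sqrt{\E[M_{\bell}]\,\E[J_{\bell}]}\le6\eps$.

\paragraph{The clipped residual.}
The last call to $\Find$ at $\ell$ answered ``none''. The function $T^\star-\E_\ell[T^\star]$ is bounded by $2$ and is constant on each leaf $z$ of $T^\star$. Summing over the leaves that meet $\ell$ and using Fact~\ref{fact:leaves},
\[
\Cov_\ell(G,T^\star)\le2\sum_z\mu_\ell(z)\,\big|\E_{z\cap\ell}[G]\big|\le2\sum_z\mu_\ell(z)\Big(2\eps+\frac{\eps\,c_\ell(z)}k\Big)\le8\eps.
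\]

\paragraph{The remainder.}
By (\ref{eq:huber}), $\Cov_\ell(f-g-G,T^\star)\le2\eps\Psi_\ell$. By Lemma~\ref{lem:budget}, the expectation is at most $\eps$.

\medskip
Adding the three bounds,
\[
\corr_s(f)=\E\big[\E_{\bell}[f]\,\E_{\bell}[T^\star]+\Cov_{\bell}(f,T^\star)\big]\le\E\big|\E_{\bell}[f]\big|+15\eps.
\]
The first term on the right is the expected correlation of the ideal tree when each leaf gets its best label.

We pass to the actual run. By Lemma~\ref{lem:stop} and Markov's inequality, $\Pr[\mu(\bell)<1/S]\le\eps$. There are at most $S$ leaves of measure at least $1/S$. These are the leaves that the algorithm keeps, and every input in one of them still reaches it after pruning. So pruning costs at most $2\eps$ in expected correlation. Each empirical mean has expected absolute error at most $\eps$, so using empirical labels costs at most $2\eps$ more.

At most $nqS$ nodes are processed, and by Lemma~\ref{lem:budget} each makes $\poly(S)$ calls to $\Find$ as long as the answers are valid. If this count is exceeded, we halt and output a constant. We choose the failure probabilities so that all answers are valid with probability at least $1-\eps$, which costs a final $2\eps$. The total loss is $21\eps$. The running time follows from Lemma~\ref{lem:find}, because $G$ can be evaluated in time $\poly(n,q,S)$ and $\ln S\le K^2/\eps^4$. \qed

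\section{Proof of Theorem~\ref{thm:cc}}

We use the standard fact that a two-party protocol with $t$ leaves can be converted into an equivalent one of cost $O(\log t)$~\cite[Lemma~2.8]{KN97}. The conversion repeatedly tests membership in a node that separates the leaves evenly, and takes time $\poly(q,t)$.

Part (b) is now immediate. If $d^2/\eps^8\ge\log_2q$, use the trivial protocol in which the row is announced. Otherwise Theorem~\ref{thm:main}, with $n=2$ and $s=\max\{3,2^d\}$, runs in polynomial time.

For part (a) we need exponentially small error, so we cannot apply Theorem~\ref{thm:main} as it stands. We instead apply the pivotal criterion to one box at a time, always aiming at the rarer value.

\begin{lemma}\label{lem:mono}
Given a matrix $f$ with at most $q$ rows and columns, and an integer $d\ge\max\{1,D(f)\}$, one can find in time $\poly(q)\cdot2^{O(d^2)}$, with probability at least $\frac12$, a monochromatic rectangle of density $2^{-O(d^2)}$.
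\end{lemma}

\begin{proof}
Let $r=2^d$, and let $T^\star$ be a tree with at most $r$ leaves that computes $f$. Note that $\rank f\le r$. Start with $v$ equal to the whole matrix, and repeat the following while the rarer value $\sigma$ occupies more than a $1/(4r)$ fraction of $v$.

Some leaf $z$ of $T^\star$ with label $\sigma$ has $\mu_v(z)\ge1/(4r^2)$, so $c_v(z)\le\ln(4r^2)+2\le5d$ by (\ref{eq:H}). Apply Lemma~\ref{lem:find} to $\sigma f$, with $\eta=1/(20d)$, $\gamma=\frac14$, and $\zeta=1/(8q)$. This takes time $\poly(q)\cdot2^{O(d^2)}$. Since $\val(z)\ge\frac34$, a successful call returns $R$ with $\val(R)\ge\frac12$. Thus
\[
\E_R[\sigma f]\ge\tfrac12\qquad\text{and}\qquad c_v(R)\le10d.
\]
Because $\E_v[\sigma f]\le0$, we have $R\ne v$ and $|\Cov_v(1_R,T^\star)|\ge\mu_v(R)/2$. Theorem~\ref{thm:side} gives
\begin{equation}\label{eq:ratio}
J_v(R)\ge\frac{\mu_v(R)}{144}\ge\frac{b_v(R)}{1440\,d}.
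\end{equation}
Draw a side of $R$ with $p_i<1$ in proportion to $\piv_{v,i}(R)$, split on it, and replace $v$ by a random child.

Suppose for the analysis that failed calls are replaced by successful ones. There are at most $2q$ steps, so this changes the process with probability at most $\frac14$. By (\ref{eq:ratio}), the quantity $\ln(1/\mu(v))+1440\,d\,h(v)$ does not increase in expectation. It starts below $1440\,d^2$. By Markov's inequality, the final $v$ has density $2^{-O(d^2)}$ with probability at least $\frac34$.

We clean up $v$ as in~\cite{GL14}. Keep the rows in which $\sigma$ has density at most $1/(2r)$; these are at least half of the rows. Choose at most $r$ of them that span the rest, and delete every column in which a chosen row has a $\sigma$. At least half of the columns remain. On these columns the chosen rows are constant, so every kept row is constant. Its value cannot be $\sigma$, because $1/(2r)<\frac12$. This leaves a monochromatic rectangle that covers at least a quarter of $v$.
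\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cc}(a)]
Assume that $f$ is not constant, and suppose first that we know some $d\ge D(f)$. Merge identical rows and identical columns. A sign matrix of rank $r$ has at most $2^r$ distinct rows, so at most $2^{2^d}$ rows and columns remain.

We follow the recursion of~\cite{NW95}. A submatrix of rank at most $5$ has a protocol with at most $64$ leaves. In a submatrix of rank $r\ge6$, run Lemma~\ref{lem:mono} $O(\log q)$ times and take the largest monochromatic rectangle $R$ found. Write the submatrix as
\[
\begin{pmatrix}R&X\\Y&W\end{pmatrix}.
\]
Replacing $R$ by zeros changes the rank by at most $1$, so $\rank X+\rank Y\le r+1$. Hence either the rows or the columns that meet $R$ form a matrix of rank at most $(r+3)/2\le3r/4$. Split off that matrix and recurse on both children.

The other child has lost a $2^{-O(d^2)}$ fraction of the entries. There are at most $2^{2^{d+1}}$ entries, so this can happen at most $N=2^{O(d^2)}$ times in succession. If $t(r)$ is the largest number of leaves arising from a submatrix of rank at most $r$, then $t(r)\le N\,t(3r/4)+64$. Therefore $\log t(\rank f)=O(d^2\log(2\,\rank f))$, and balancing gives a protocol of that cost.

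The leaves are disjoint nonempty rectangles, so the recursion has $O(q^2)$ nodes. It thus runs in time $\poly(q)\cdot2^{O(d^2)}$, and by a union bound it succeeds with probability at least $\frac23$.

Finally, run this procedure for every $d\le\sqrt{\log_2q}$, cutting each run off at its time bound. Check the resulting protocols on all inputs, add the trivial protocol, and return the cheapest correct one. If $D(f)\le\sqrt{\log_2q}$, the run with $d=D(f)$ gives the claim. Otherwise the trivial protocol has cost $O(D(f)^2)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:fail}}

A tree that identifies $j$ and then tests $x_j$ and $y_j$ computes $f$ with $4m$ leaves. We show that noise stabilization asks these questions in the opposite order.

Let $\rho=1-\delta$. At a node $v$, the noise resamples each attribute from its side of $v$, so
\[
\Stab(F)=\Big\langle F,\bigotimes_i(\rho\,\mathrm{Id}+\delta E_i)F\Big\rangle,
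\]
where $E_i$ averages over that side. Splitting attribute $i$ by $A$ adds to $E_i$ the projection onto $\chi$, the indicator of $A$ normalized to mean $0$ and variance $1$. The gain in stability is therefore $\delta\cdot\Stab(E_i[\chi f])$. Call the second factor the {\sl value} of the split.

Suppose that $j$ ranges over a set $U$ of $u\ge2$ indices, that $x$ and $y$ range over subcubes, and that at most one index in $U$ has a fixed bit in $x$ or $y$. Let $\lambda_j$ be $1$ if $x_j$ is fixed and $\rho$ if it is free, and define $\lambda'_j$ in the same way for $y_j$. Put $\kappa=\rho/u+\delta/u^2$. Terms with distinct indices are uncorrelated, so the values are
\[
\kappa\sum_{j\in U}\lambda_j'\,\E[\chi(\bx)\bx_j]^2\quad\text{for a split on $x$},\qquad
\frac1{u^2}\sum_{j\in U}\lambda_j\lambda_j'\,\chi(j)^2\quad\text{for a split on $j$}.
\]
Splits on $y$ are symmetric to splits on $x$.

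For a split on $x$, we have $\sum_{j\in U}\E[\chi(\bx)\bx_j]^2\le1$. Since $\chi$ takes two values, equality holds only if $\chi=\pm x_j$ for a free bit with $j\in U$. For a split on $j$, we have $\sum_{j\in U}\chi(j)^2=u$ and $\chi(j)^2\le u-1$, with equality only if $j$ is split off alone. Calling the distinguished index $1$, the best values are as follows.
\[
\begin{array}{l|ccc}
\text{fixed bits}&\text{split on }x&\text{split on }y&\text{split on }j\\\hline
\text{none}&\rho\kappa&\rho\kappa&\rho^2/u\\
x_1&\rho\kappa&\kappa&\rho^2/u+\rho\delta(u-1)/u^2\\
x_1,y_1&\rho\kappa&\rho\kappa&\rho^2/u+(1-\rho^2)(u-1)/u^2
\end{array}
\]
In the first row, every maximizer reads a single bit with index in $U$, say $x_1$. In the second, the last entry is below $\rho/u<\kappa$, so the only maximizer reads $y_1$. In the third, $1-\rho^2>\rho\delta$, so the only maximizer asks whether $j=1$. If the answer is no, we return to the first row with one index fewer.

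The tree thus treats the indices one by one, fixing two bits for each. Call an input {\sl resolved} if $x_j$ and $y_j$ are both fixed at its leaf. The tree errs on half of the unresolved inputs. A resolved input either has its index among the first $m/4$ treated on its path, which has probability at most $\frac14$, or lies in a leaf of measure at most $2^{-m/2}$. With $t$ leaves, the error is therefore at least $\frac12(\frac34-t\,2^{-m/2})$. Error at most $\frac14$ forces $t\ge2^{m/2-2}$. \qed

\section{Conclusion and discussion}

Universal guarantees for top-down induction do not require that the attributes arrive as bits. Noise stabilization can fail badly once the learner has to choose the questions, but the sides of a fitted sum of boxes supply questions that are informative about every small tree. We leave three problems open.

\begin{enumerate}
\item {\sl Smaller trees?} Can the size in Theorem~\ref{thm:main} be made polynomial in $s$, with a running time that is still polynomial in $q$ and quasipolynomial in $s$?
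\item {\sl A better exponent for protocols?} One factor of $D(f)$ in Theorem~\ref{thm:cc}(a) comes from the recursion on rank. Can it be removed, and can the algorithm be derandomized?
\item {\sl Dependent attributes?} Theorem~\ref{thm:side} uses independence to multiply likelihood ratios. How much dependence can it tolerate?
\end{enumerate}

\end{document}
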